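# A Square-Root Law for Simulated Annealing with Extended Neighbourhood on Lipschitz Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated annealing (SA) is often run with a neighbourhood which shrinks as the temperature falls. This paper determines how much can be gained in this way for Lipschitz costs on a grid of side $L$ and fixed dimension $d$. Let $N$ bound the usual branch-and-bound complexity of the instance, with $(\log L)^4\le N\le L^d$. We consider SA with independent restarts, non-increasing temperatures, and generation probabilities fixed in advance. Its best worst-case expected time is $\exp\Theta(\sqrt{\log N\log L})$. The lower bound allows arbitrary generation probabilities. The upper bound is attained by geometric cooling with a shrinking block neighbourhood, and Cauchy generation needs time at most $N^{O(\sqrt{\log L})}$. Neither upper bound assumes anything about barriers. Both follow from a general finite-time estimate for reversible annealing which does not require global equilibrium.

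**KEYWORDS** — Simulated Annealing, Generation Probability, Algorithm Analysis, Global Optimization.

## 1 Introduction

SA [1] asks very little of the problem it is applied to, but it can be slow. In the classical theory [2, 3], the time needed at a given temperature grows exponentially with the height of the barriers in the landscape.

One remedy is to jump over the barriers. Szu and Hartley [4] proposed Cauchy jumps whose scale is the temperature. Yao [5] argued that a larger neighbourhood makes a distant optimum easier to reach, and gave convergence conditions for generation probabilities which change with the temperature. He closed by asking which generation function is best, and by suggesting that a search which keeps no knowledge of the space cannot be very efficient. Convergence theorems cannot settle these points, since they hold for fast and slow algorithms alike.

This paper treats both points for Lipschitz costs on a grid of side $L$ and fixed dimension $d$. The difficulty of an instance is measured by a number $N$ such that branch and bound solves it with $O(N)$ evaluations. Throughout, SA uses independent restarts, non-increasing temperatures, and parameters chosen without looking at the cost. For large $L$ and $(\log L)^4\le N\le L^d$ we prove the following.

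1. SA with a shrinking block neighbourhood finds a global minimum in expected time $\exp O(\sqrt{\log N\log L})$. This is $L^{o(1)}$ whenever $N=L^{o(1)}$. Uniform generation from a ball of fixed radius needs time $\sqrt L$ whenever the minimum is unique.
2. No choice of generation probabilities does better than $\exp\Omega(\sqrt{\log N\log L})$ in the worst case. Block generation is therefore optimal up to a constant in the exponent. For $N=L^{o(1)}$, SA is superpolynomially slower than branch and bound.
3. Cauchy generation with scale equal to the temperature needs expected time at most $N^{O(\sqrt{\log L})}$. Its exponent is within a factor $O(\sqrt{\log N})$ of the optimal one.

The upper bounds rest on one observation. At each temperature SA reaches equilibrium within some range of the optimum, and loses the probability lying near the edge of that range. A landscape can make this loss large for one range. It cannot do so for many ranges, because the losses telescope.

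Section 2 fixes the setting, reviews earlier work and states the main theorem. Section 3 proves the lower bound. Section 4 develops the finite-time estimate in a general model. Section 5 applies it to particular generation functions, and Section 6 concludes.

## 2 Simulated Annealing and Earlier Results

The configuration space is the torus $S=(\mathbb Z/L\mathbb Z)^d$, where $L=2^J$ and $J\ge2$. The distance $|x-y|$ is that of the maximum norm, and $\log$ has base 2. The letter $C$ denotes constants which may change from line to line and, unless stated otherwise, depend only on $d$.

A cost $c:S\to\mathbb R$ is *Lipschitz* if $|c(x)-c(y)|\le|x-y|$ for all $x,y$. Let $x^*$ be a global minimum, and put

$$\Delta(x)=c(x)-c(x^*),\qquad N(c)=\sum_{x\in S}\bigl(1+\Delta(x)\bigr)^{-d}.\tag{1}$$

This is the grid form of an integral introduced for $d=1$ by Hansen, Jaumard and Lu [6]. Bachoc, Cesari and Gerchinovitz [7] showed that it nearly characterizes certified Lipschitz optimization in every dimension.

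Branch and bound needs at most $CN(c)$ evaluations. For $T=L,L/2,\dots,1$, it evaluates one point in each remaining dyadic block of side $T$, discards the blocks whose value exceeds the best by more than $T$, and splits the others. The retained blocks lie in $\{\Delta\le3T\}$, and $\sum_T|\{\Delta\le3T\}|/T^d\le CN(c)$.

A *run* of SA is specified by a length $n$, temperatures $\tau_1\ge\dots\ge\tau_n\ge0$, and stochastic matrices $g_1,\dots,g_n$, the generation probabilities. It is shown in Figure 1. The acceptance test is the Metropolis rule.

```
choose X_0 uniformly from S;
FOR u = 1, ..., n DO
   draw Y from g_u(X_{u-1}, .);
   draw ξ_u from the exponential distribution of mean 1;
   IF c(Y) − c(X_{u-1}) ≤ τ_u ξ_u
      THEN X_u := Y
      ELSE X_u := X_{u-1}
```

Figure 1: One run of simulated annealing.

A run *succeeds* if it evaluates a global minimum. A *scheme* is a probability distribution on runs, from which independent runs are drawn until one succeeds. Its *time* on $c$ is the expected total number of evaluations, $\mathbb E(n+1)/\Pr(\text{success})$.

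Suppose $\sigma$ runs have lengths $n_s$ and success probabilities $p_s$. The scheme which draws run $s$ with probability proportional to $1/(n_s+1)$ has time

$$\frac{\sigma}{\sum_s p_s/(n_s+1)}\le\sigma\min_s\frac{n_s+1}{p_s}.\tag{2}$$

So it suffices to find a short list of runs of which one is good for each cost.

A fixed neighbourhood is always slow. Let $x^*$ be the only global minimum, and let generation be uniform on a ball of radius $r$, where $1\le r<L/2$. Each evaluation hits $x^*$ with probability at most $1/(2r)$. Success also requires $|X_0-x^*|\le nr$, which has probability at most $2r(n+1)/L$. The time is therefore at least $\max\{2r,L/(2r)\}\ge\sqrt L$.

The closest earlier results are of three kinds.

- Sorkin [8] analysed geometric cooling on certain self-similar landscapes, with time polynomial in the inverse accuracy. The finite-time guarantees of [9] concern points which are nearly as good as all but a small fraction of the domain.
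- Polylogarithmic bounds for monotone search with steps on many scales are known for non-degenerate or unimodal costs [10, 11]. They do not cover distant wells of nearly equal depth.
- Aldous and Vazirani [12] modelled SA as a descent in a tree, and showed that an interacting population can be exponentially better than restarts. Woodard, Schmidler and Huber [13] used the weights of modes across temperatures to analyse tempering. These algorithms need a population or reheating.

Let $\mathcal T(N,L)$ be the infimum, over all schemes, of the largest time on a Lipschitz cost with $N(c)\le N$.

**Theorem 2.1** *For every $d$ there are $\kappa,C>0$ such that, for all sufficiently large $L=2^J$ and all $(\log L)^4\le N\le L^d$,*

$$\kappa\sqrt{\log N\log L}\;\le\;\log\mathcal T(N,L)\;\le\;C\sqrt{\log N\log L}.$$

The two inequalities are proved in Sections 3 and 5.

## 3 The Limit of What a Neighbourhood Can Achieve

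The hard landscape has many equal wells. One of them contains many smaller equal wells, and so on. While the temperature is high, SA cannot tell which well is the right one. Once it is low, SA can change wells only by jumping almost exactly to another centre. A single configuration holds too little information to do this often.

**Theorem 3.1** *Fix $d$, let $L$ be sufficiently large, and let $J^4\le N\le L^{1/49}$. Put $\theta=\sqrt{\log N\log L}$. There is a random Lipschitz cost, always satisfying $N(c)\le N$, on which every run of length $n$ succeeds with probability at most $3(n+1)2^{-\theta/70}$.*

*Proof:* We may assume $n+1\le2^{\theta/70}$. Set

$$\Lambda=2^{\lceil\theta\rceil},\quad K=\left\lfloor\frac{J-3}{6\lceil\theta\rceil}\right\rfloor,\quad r_i=\Lambda^{6(K-i)},\quad m=\left\lfloor\frac N{J^2}\right\rfloor,\quad k=(d+2)J.$$

Since $\sqrt J\le\theta\le J/7$, for large $L$ we have

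$$\frac J{14\theta}\le K\le\sqrt J,\qquad r_0\le\frac L8,\qquad \max\{m,n+1\}\le\Lambda\le L,\qquad\frac km\le N^{-1/5}.\tag{3}$$

*Step 1: the landscape.* Let $z_0=0$. For $i=1,\dots,K$, draw the *centres of generation $i$*, $z_{i,1},\dots,z_{i,m}$, independently and uniformly from the ball of radius $r_{i-1}$ about $z_{i-1}$. Then draw $\ell_i$ uniformly from $\{1,\dots,m\}$ and put $z_i=z_{i,\ell_i}$. Define

$$c_i(x)=\min_{1\le j\le i}\ \min_{1\le\ell\le m}\ \max\{r_j,\ |x-z_{j,\ell}|-2r_j\},$$

$$c(x)=c_{K+1}(x)=\min\{c_K(x),\,|x-z_K|\}.$$

The cost $c$ is Lipschitz, and its only global minimum is $z_K$, of cost 0. Since $\max\{r,u-2r\}\ge u/3$, each centre contributes at most $CJ$ to (1). Hence $N(c)\le C(Km+1)J\le N$ for large $L$.

Call the ball of radius $3r_i$ about $z_{i,\ell}$ a *floor* of generation $i$, and let $D_i$ be the floor about $z_i$. The function $c_i$ takes its minimum $r_i$ on these floors. For $i\ge2$ they all lie in $D_{i-1}$.

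Every centre of a later generation is within $3r_i/2$ of $z_i$. The later wells are therefore at least $|x-z_i|-2r_i$ at $x$, which is at least $c_i(x)$ outside $D_i$. Thus

$$c_j=c_i\ \text{ outside }D_i\ \ (j\ge i),\qquad 0\le c_i-c\le r_i\ \text{ everywhere}.\tag{4}$$

*Step 2: fine structure is invisible at high temperature.* Divide the run into $K+1$ consecutive phases, some possibly empty. For $i\le K$, phases $1,\dots,i$ together consist of the steps with $\tau_u>\Lambda r_i$.

For $1\le i\le K+1$, let $\mathcal R_i$ be the process which uses the cost $c_{\min(i,j)}$ in the acceptance tests of phase $j$. All these processes and the true run use the same random numbers, which are independent of the landscape.

In phase $j\le K$, replacing $c$ by $c_j$ changes an acceptance probability by at most $r_j/\tau_u\le1/\Lambda$, by (4). So the true run differs from $\mathcal R_{K+1}$ with probability at most $n/\Lambda$.

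Say that a point is *seen after phase $i$* if it is the state at the end of phase $i$ or is proposed in a later phase. For $1\le i\le K$, let $E_i$ be the event that $\mathcal R_i$ sees a point of $D_i$ after phase $i$. Let $E_0$ be the sure event. By (4), all $\mathcal R_j$ with $j\ge i$ coincide until $E_i$ occurs, so any of them can be used to define $E_i$.

Let $V_i$ be the number of floors of generation $i$ in which $\mathcal R_i$ sees a point after phase $i$. The index $\ell_i$ is independent of $\mathcal R_i$ and of these floors, so $\Pr(E_i)=\mathbb EV_i/m$. Also, $V_i\ge1$ implies $E_{i-1}$. Therefore

$$\Pr(E_i)\le\frac km\Pr(E_{i-1})+\Pr(V_i>k).\tag{5}$$

*Step 3: few floors are seen at low temperature.* We claim that

$$\Pr(V_i>k)\le ne^{-\Lambda}+1/L.\tag{6}$$

Except with probability $ne^{-\Lambda}$, all $\xi_u$ are at most $\Lambda$. Suppose this is so. The first floor point seen after phase $i$ is, or becomes, the current state, because it minimizes $c_i$. Each later step raises the cost by at most $\Lambda^2r_i$. So no later proposal of cost above $\Lambda^3r_i$ is accepted.

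Let $\hat c$ equal $c_i$ where $c_i\le\Lambda^3r_i$, and $+\infty$ elsewhere. Since $\Lambda^3r_i<r_{i-1}$, the value $\hat c(y)$ is determined by the centres of generation $i$ within distance $2\Lambda^3r_i$ of $y$. Say that evaluating $y$ *discovers* those centres.

Fix the earlier generations, the point $z_{i-1}$, the random numbers of the run, a time $u$ and a point $x$. Consider the process which starts at $x$ after step $u$ and continues the run with the cost $\hat c$. It stops at once if $\hat c(x)=\infty$. If all $\xi$'s are at most $\Lambda$ and $V_i>k$, then for some pair $(u,x)$ this process discovers more than $k$ centres.

For a fixed pair, test each evaluated point against each undiscovered centre in turn. There are at most $(n+1)m\le\Lambda^2$ tests. One test covers a fraction at most $3\Lambda^{-3}$ of the ball from which the centres were drawn. Given the earlier outcomes, an undiscovered centre is uniform on the part of that ball not yet tested for it, which is at least half of the ball. Each test therefore makes a discovery with conditional probability at most $6\Lambda^{-3}$.

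It follows that $k$ discoveries have probability at most $(6/\Lambda)^k\le2^{-k}=L^{-d-2}$. There are at most $L^{d+1}$ pairs $(u,x)$, which proves (6).

*Step 4: conclusion.* By (3), (5) and (6), the true run sees a point of $D_K$ after phase $K$ with probability at most

$$N^{-K/5}+K\left(ne^{-\Lambda}+1/L\right)+n/\Lambda\le3\cdot2^{-\theta/70}.$$

For each $u=0,\dots,n$, apply this bound to the run cut off after step $u$, with $\tau_u$ replaced by 0 if $u\ge1$. The point evaluated at step $u$ is unchanged, and it is now seen after phase $K$. So it equals $z_K$ with probability at most $3\cdot2^{-\theta/70}$. Summing over $u$ completes the proof. Q.E.D.

Averaging Theorem 3.1 over the runs of a scheme gives a cost on which its time is at least $2^{\theta/70}/3$. If $L^{1/49}<N\le L^d$, we use $L^{1/49}$ in place of $N$, which reduces $\theta$ by a factor of at most $7\sqrt d$. This proves the lower bound in Theorem 2.1.

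The union bound over the intermediate state in Step 3 is borrowed from time–space lower bounds [14]. It is the reason why nothing need be assumed about the matrices $g_u$, not even symmetry.

## 4 A General Model of Annealing without Global Equilibrium

### 4.1 Preliminaries

In this section $S$ is any finite set and $J\ge1$ is any number of levels. The initial state has distribution $\pi_0$. At level $j=1,\dots,J$ the run makes $2t$ steps with a transition matrix $P_j$.

We assume that $P_j$ is reversible with respect to a positive distribution $\pi_j$ and has no negative eigenvalues. Its Dirichlet form is

$$\mathcal E_j(\varphi)=\langle\varphi,(I-P_j)\varphi\rangle_{\pi_j}=\tfrac12\sum_{x,y}\pi_j(x)P_j(x,y)\bigl(\varphi(x)-\varphi(y)\bigr)^2.$$

These assumptions hold for the Metropolis rule when the generation matrix $g$ is symmetric and positive semidefinite (compare [15]). Indeed, the matrix $\pi(x)P(x,y)$ is a non-negative diagonal matrix plus the entrywise product of $g$ and the positive semidefinite matrix $\min\{\pi(x),\pi(y)\}$. Any symmetric $g$ becomes positive semidefinite when it is replaced by $(I+g)/2$.

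Write $\pi_j^A$ for $\pi_j$ conditioned on a set $A$ of positive probability, and put $\delta=1/(20J)$.

**Definition 4.1** *For distributions $\mu,\nu$, the resistance $\rho_j(\mu,\nu)$ is the least $\rho$ such that*

$$\sum_{x,y}\mu(x)\nu(y)\bigl(\varphi(x)-\varphi(y)\bigr)^2\le\rho\,\mathcal E_j(\varphi)\quad\text{for all }\varphi.$$

*It is infinite if there is no such number.*

By Minkowski's inequality, $\sqrt{\rho_j}$ satisfies the triangle inequality.

### 4.2 Finite-time behaviour of the general model

**Theorem 4.1** *Let $I_0,\dots,I_J$ and $O_1,\dots,O_J$ be subsets of $S$ such that, for $j=1,\dots,J$,*

*(a)* $\ t\ge\rho_j\bigl(\pi_{j-1}^{I_{j-1}},\pi_j^{I_j}\bigr)\big/\bigl(\delta^3\pi_j(I_j)\bigr)$;

*(b)* $\ \bigl(\pi_j^{I_j}P_j^t\bigr)(O_j)\ge1-\delta$.

*Then the run ends in $I_J$ with probability at least*

$$\frac12\,\pi_0(I_0)\prod_{j=1}^J\frac{\pi_j(I_j)}{\pi_j(O_j)}.\tag{7}$$

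*Proof:* Let $v_j(x)$ be the probability of ending in $I_J$ from the state $x$ at the end of level $j$. Put

$$\alpha_j=\prod_{i>j}(1-5\delta)\frac{\pi_i(I_i)}{\pi_i(O_i)}.$$

We show by downward induction that $v_j\ge\alpha_j$ on a set $G_j\subseteq I_j$ with $\pi_j^{I_j}(G_j)\ge1-\delta$. For $j=J$ take $G_J=I_J$.

Assume the claim for $j$, and drop this subscript from $\pi,P,I,O,G$. Let $\varphi=P^{2t}1_G$, so that $v_{j-1}\ge\alpha_j\varphi$. Let $\bar\varphi$ be the mean of $\varphi$ under $\pi^I$. By reversibility and (b),

$$\langle1_O,P^t1_G\rangle=\langle P^t1_O,1_G\rangle\ge\pi(G)-\delta\pi(I)\ge(1-2\delta)\pi(I).$$

The Cauchy–Schwarz inequality now gives

$$\pi(I)\bar\varphi\ge\langle1_G,P^{2t}1_G\rangle=\|P^t1_G\|^2\ge(1-2\delta)^2\frac{\pi(I)^2}{\pi(O)}.$$

Hence $\bar\varphi\ge(1-4\delta)\pi(I)/\pi(O)\ge\pi(I)/2$.

Since $(1-\lambda)\lambda^{4t}\le1/(4t)$ on $[0,1]$, we have $\mathcal E_j(\varphi)\le\pi(I)/(4t)$. Let $X$ have distribution $\pi_{j-1}^{I_{j-1}}$. Jensen's inequality and (a) give

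$$\mathbb E\bigl(\varphi(X)-\bar\varphi\bigr)^2\le t\delta^3\pi(I)\cdot\frac{\pi(I)}{4t}\le\delta^3\bar\varphi^2.$$

By Chebyshev's inequality, $\varphi(X)\ge(1-\delta)\bar\varphi$ with probability at least $1-\delta$. This is the claim for $j-1$.

The claim for $j=0$ gives (7), because $(1-\delta)(1-5\delta)^J\ge1-6J\delta>1/2$. Q.E.D.

The product in (7) may be exponentially small in $J$. We avoid this by using the outer sets of one run as the inner sets of the next. The averaging is similar to region growing [16].

**Corollary 4.1** *Consider $\sigma$ runs with the same distributions $\pi_j$. Let $I_0$, $I_J$ and $B_j^s$ $(0<j<J,\ 0\le s\le\sigma)$ be sets such that $\pi_0(I_0)$, $\pi_J(I_J)$ and all $\pi_j(B_j^0)$ are at least $1/M$. Suppose that run $s$ satisfies (a) and (b) with $O_J=S$ and*

$$I_j=B_j^{s-1},\qquad O_j=B_j^s\qquad(0<j<J).$$

*Then the probabilities that the runs end in $I_J$ have geometric mean at least $\frac12M^{-2-J/\sigma}$.*

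*Proof:* Multiply (7) over $s$. For $0<j<J$ the factors telescope to $\pi_j(B_j^0)/\pi_j(B_j^\sigma)\ge1/M$. Q.E.D.

Suitable sets can be built without any geometry. The next theorem is not needed for Theorem 2.1, but it shows that the square root is not special to grids.

**Theorem 4.2** *In the general model, let $N\ge\max\{J,2\}$. Suppose there are sets $A_0,\dots,A_J$ such that*

*(i) $\pi_j(A_j)\ge1/N$ for $0\le j\le J$;*

*(ii) $\rho_j\bigl(\pi_{j-1}^{A_{j-1}},\pi_j^{A_j}\bigr)\le N$ for $1\le j\le J$;*

*(iii) $\mathcal E_{j-1}\le N\mathcal E_j$ for $2\le j\le J$.*

*Then for some $t\le N^{C\sqrt J}$, with $C$ absolute, the run ends in $A_J$ with probability at least $\frac12N^{-2-\sqrt J}$.*

*Proof:* Put $q=\lceil2\cdot10^7N^8\rceil$, $t_s=q^s$ and $\mu_j=\pi_j^{A_j}$. For $0<j<J$ let $B_j^0=A_j$. Write $\nu_j^s$ for $\pi_j$ conditioned on $B_j^s$, and define

$$B_j^s=B_j^{s-1}\cup\bigl\{x:(\nu_j^{s-1}P_j^{t_s})(x)\ge\delta\pi_j(x)\bigr\}.$$

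Then (b) holds with $t=t_s$. We claim that

$$\rho_j(\nu_j^s,\mu_j)\le140N^3t_s.\tag{8}$$

For $s=0$, (ii) and the triangle inequality give the bound $4N$.

Assume (8) for $s-1$. Write $\nu=\nu_j^{s-1}$ and $t=t_s$, so that $\rho_j(\nu,\mu_j)\le t$. Since $\nu\le N\pi_j$, a chain started from $\nu$ satisfies

$$\mathbb E\bigl(\varphi(X_t)-\varphi(X_0)\bigr)^2\le2N\langle\varphi,(I-P_j^t)\varphi\rangle\le2Nt\,\mathcal E_j(\varphi).$$

Thus $\rho_j(\nu P_j^t,\mu_j)\le2t+4Nt$. By construction, $\nu_j^s\le\nu+(N/\delta)\nu P_j^t$ pointwise, and $1/\delta\le20N$. So the left side of (8) is at most $t+20N^2(2t+4Nt)\le140N^3t$, as claimed.

Condition (iii) gives $\rho_j\le N\rho_{j-1}$. Passing through $\mu_{j-1}$ and $\mu_j$, we find that the resistance in (a) for run $s$ is at most

$$3\bigl(140N^4t_{s-1}+N+140N^3t_{s-1}\bigr)\le1260N^4t_{s-1}.$$

Here $I_0=A_0$ and $I_J=A_J$, so the first term is absent for $j=1$ and the last for $j=J$. Since $N/\delta^3\le8000N^4$, condition (a) holds by the choice of $q$. Apply Corollary 4.1 with $M=N$ and $\sigma=\lceil\sqrt J\rceil$. Q.E.D.

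Conditions (i) and (ii) describe one well-connected funnel which keeps weight $1/N$. They do not ask the chain to mix anywhere else.

For example, take a fixed symmetric positive semidefinite generation matrix and a cost of range $W$. Raise the inverse temperature from 0 to $\beta$ in $J=\lceil\beta W/\ln N\rceil$ equal steps. Then (iii) holds automatically. If such a funnel exists and $J\le N$, restarted SA reaches $A_J$ in expected time $N^{O(1)}\exp O(\sqrt{\beta W\log N})$.

## 5 Simulated Annealing with Shrinking Neighbourhoods

We return to the torus, with $L=2^J$. Let $c$ be Lipschitz and $N\ge\max\{N(c),J\}$. Every run in this section starts from the uniform distribution $\pi_0$ and makes $2t$ steps at each of the temperatures

$$T_j=L\,2^{-j},\qquad j=1,\dots,J.$$

For $j\ge1$ we have $\pi_j(x)=e^{-\Delta(x)/T_j}/Z(T_j)$, where $Z(T)=\sum_xe^{-\Delta(x)/T}$.

For a power of two $\ell$, let $Q(\ell)$ be the dyadic block of side $\min\{\ell,L\}$ which contains $x^*$. Put

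$$M=eN\max_{u\ge0}(1+u)^de^{-u}\le CN.$$

By (1), $Z(T)\le MT^d/e$ for all $T\ge1$. Since $\Delta\le T_j$ on $Q(T_j)$, this block contributes at least $T_j^d/e$ to $Z(T_j)$. Hence

$$\pi_j\bigl(Q(T_j)\bigr)\ge\frac1M,\qquad\pi_j(\Delta>uT_j)\le e^{-u/2}\frac{Z(2T_j)}{Z(T_j)}\le2^dMe^{-u/2}.\tag{9}$$

Define $h$ by $2^dM^2e^{-h/2}=\delta/3$, so that $h\ge1$ and $e^h\le N^C$. Let $F_j=\{\Delta\le hT_j\}$. We shall always take

$$I_0=S,\qquad I_J=\{x^*\},\qquad Q(T_j)\subseteq I_j\subseteq F_j\quad(0<j<J).\tag{10}$$

Any event is at most $M$ times as likely for a chain started from $\pi_j^{I_j}$ as for the stationary chain. In particular, (9) gives

$$\bigl(\pi_j^{I_j}P_j^t\bigr)(S\setminus F_j)\le\delta/3.\tag{11}$$

**Lemma 5.1** *Assume (10). Suppose that, for each $j$, the symmetric generation matrix of level $j$ satisfies $g(x,y)\ge\gamma T_j^{-d}$ for all distinct $x\in I_{j-1}$ and $y\in I_j$. Then condition (a) holds whenever $t\ge N^{C_1}/\gamma$, where $C_1$ depends only on $d$.*

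*Proof:* Write $T=T_j$. Both conditioned distributions in (a) give each point mass at most $eT^{-d}$. On $I_{j-1}\cup I_j$ we have $\Delta\le2hT$, so

$$\mathcal E_j(\varphi)\ge\frac{\gamma T^{-d}e^{-2h}}{2Z(T)}\sum_{x\in I_{j-1},\,y\in I_j}\bigl(\varphi(x)-\varphi(y)\bigr)^2.$$

The resistance is therefore at most $2eMe^{2h}/\gamma$. Finally, $1/(\delta^3\pi_j(I_j))\le M/\delta^3\le N^C$. Q.E.D.

### 5.1 Block generation

*Block generation of order $s$* proposes, at temperature $T$, a uniform point of the dyadic block of side $\min\{2^sT,L\}$ which contains the current point. In other words, it redraws the low binary digits of every coordinate. Its matrix is an orthogonal projection, and so is positive semidefinite.

**Theorem 5.1** *For $N\ge J$ there is a scheme with block generation, depending only on $d,L,N$, whose time on every Lipschitz cost with $N(c)\le N$ is at most*

$$N^C\,2^{\sqrt{2d\log M\log L}}.$$

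*Proof:* For $s=1,\dots,\sigma$, let run $s$ use order $s$ and $t_s=\lceil N^{C_1}2^{sd}\rceil$. Put $B_j^s=F_j\cap Q(2^sT_j)$, and choose the sets as in Corollary 4.1 and (10).

In run $s$, both $I_{j-1}$ and $I_j$ lie in $Q(2^sT_j)$. Lemma 5.1 with $\gamma=2^{-sd}$ gives (a). The chain cannot leave this block during level $j$, so (11) gives (b).

Let $p_s$ be the success probability of run $s$. By Corollary 4.1, the geometric mean of the numbers $(2Jt_s+1)/p_s$ is at most

$$N^C\,2^{d(\sigma+1)/2}M^{J/\sigma}.$$

Take $\sigma=\lceil\sqrt{2J\log M/d}\,\rceil$ and apply (2). Q.E.D.

For $N\le L^d$ we have $\log N\le\sqrt{d\log N\log L}$. Theorem 5.1 therefore completes the proof of Theorem 2.1.

### 5.2 Generation by distance

When the neighbourhood moves with the current point, SA can wander away along a chain of wells. The Lipschitz condition limits the length of such a chain.

Fix constants $a,b\ge1$, on which $C$ may now depend. A generation rule *has range $R$* if, at each temperature $T=T_j$, its matrix is symmetric and positive semidefinite, and

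$$\begin{aligned}g(x,y)&\ge a^{-1}R^{-b}T^{-d}&&\text{for }0<|x-y|\le3RT,\\ g(x,y)&\le aR^{-b}T^{-d}\,\frac{RT}{|x-y|}&&\text{for }|x-y|>3RT.\end{aligned}\tag{12}$$

**Theorem 5.2** *Suppose a rule of range $R$ is given for each $R\ge1$. Let $N\ge J$, and let $\sigma\ge1$ be an integer. There are $\sigma$ runs using these rules, each with $R,t\le N^{C\sigma}$ and $t$ a power of two, with the following property. On every Lipschitz cost with $N(c)\le N$, one of them ends at $x^*$ with probability at least*

$$N^{-C(1+J/\sigma)}.$$

*In particular, taking $\sigma=\lceil\sqrt J\rceil$ gives a scheme with time at most $N^{C\sqrt{\log L}}$.*

*Proof:* We first show that, for $H\ge1$, the set $\{\Delta\le H\}$ is covered by at most $6^dN$ balls of radius $H$. Take a maximal subset of it with pairwise distances above $H$. If this subset has more than one point, then $H<L/2$. The balls of radius $H/2$ about its points are then disjoint, and each has at least $(H/2)^d$ points. They lie in $\{\Delta\le2H\}$, which has at most $N(3H)^d$ points by (1). This proves the covering bound.

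Let $q=N^{C_3}$, with $C_3$ to be chosen, and put

$$B_j^s=F_j\cap\{x:|x-x^*|\le q^sT_j\}.$$

Run $s$ uses range $R=q^{s-1}$, and its $t$ is the least power of two which is at least $aN^{C_1}R^b$. Choose the sets as in Corollary 4.1 and (10). Points of $I_{j-1}$ and $I_j$ are at most $3RT_j$ apart, so (a) follows from (12) and Lemma 5.1.

To prove (b), let $0<j<J$, $T=T_j$ and $\Gamma=N^{C_2}R\ge3R$. Start the chain from $\pi_j^{I_j}$, run it for $t$ steps, and exclude three events.

1. The final state is outside $F_j$. By (11) this has probability at most $\delta/3$.
2. Some state has $\Delta>\Gamma T$. By (9) this has probability at most $(t+1)2^dM^2e^{-\Gamma/2}$.
3. Some accepted move is longer than $\Gamma T$. By (12) and the inequality $\min\{u,v\}\le\sqrt{uv}$, this has probability at most

$$Mt\cdot aR^{-b}T^{-d}\,\frac R\Gamma\cdot\frac{Z(2T)^2}{Z(T)}\le N^C\frac R\Gamma.$$

For a large enough constant $C_2$, independent of $R$, the last two bounds are also at most $\delta/3$.

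Outside these events, the trajectory lies in at most $6^dN$ balls of radius $\Gamma T$, and its moves have length at most $\Gamma T$. Its distance from its starting point thus takes values in at most $6^dN$ intervals of length $2\Gamma T$, and changes by at most $\Gamma T$ per step. This distance never exceeds $3\cdot6^dN\Gamma T$.

Choose $C_3$ so that $q\ge1+3\cdot6^dN^{1+C_2}$. The final state then lies in $B_j^s$, which proves (b). Corollary 4.1 gives the probability bound, and (2) gives the time. Q.E.D.

Theorem 5.2 is a quantitative form of the principle put forward in [5]. The guaranteed probability of reaching the optimum rises as larger ranges are allowed.

In [5], the length of a move is drawn from a discretized density $f$, and a uniform point at that distance is proposed. We use this rule with probability $1/2$, and otherwise propose the current point. Thus

$$g(x,y)=\frac{f(r)}{2\,|S(r)|\sum_{u=1}^{L/2}f(u)},\qquad r=|x-y|\ge1,\tag{13}$$

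where $|S(r)|$, the number of points at distance $r$ from a given point, lies between $r^{d-1}/C$ and $Cr^{d-1}$.

**Corollary 5.1** *Use (13) with the Cauchy function $f(r)=T/(r^2+T^2)$ at temperature $T$. For each run, choose $t=2^k$, $k\ge1$, with probability proportional to $2^{-k}k^{-2}$. On every Lipschitz cost this scheme has time at most $N^{C\sqrt{\log L}}$, where $N=\max\{N(c),J\}$.*

*Proof:* For $T=T_j$, the sum in (13) lies between $1/2$ and $\pi/2$. So $g(x,y)$ is within a constant factor of $T/\bigl((r^2+T^2)r^{d-1}\bigr)$. Hence (12) holds with $b=d+1$ for all $R\ge1$ at once.

By Theorem 5.2, some $t=2^k\le N^{C\sqrt J}$ has success probability $p\ge N^{-C\sqrt J}$. The time of the scheme is at most $CJk^22^k/p$. Q.E.D.

**Corollary 5.2** *The conclusions of Theorem 5.2 hold for (13) with the Normal functions $f(r)=\exp\bigl(-r^2/(2R^2T^2)\bigr)$, and with the exponential functions $f(r)=\exp\bigl(-r/(RT)\bigr)$.*

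*Proof:* The sum in (13) is at most $CRT$, and $f(r)\ge e^{-9/2}$ for $r\le3RT$. If any distance exceeds $3RT$, the sum is at least $RT/C$, and $f(r)\le CRT/r$. So (12) holds with $b=d$. Q.E.D.

In Corollary 5.2 the width must be varied between runs through the factor $R$. The Cauchy function serves every range at once, so its scheme varies only the cooling speed and needs no knowledge of $N$.

## 6 Conclusion

For Lipschitz costs in fixed dimension, we have determined the best worst-case time of restarted SA with non-increasing temperatures and preset generation probabilities, up to a constant in the exponent. For $(\log L)^4\le N\le L^d$, its logarithm is of the order of the geometric mean of $\log N$ and $\log|S|$. These are the exponents for branch and bound and for exhaustive search. A shrinking neighbourhood thus gives a large gain on instances of small complexity, but no generation function closes the gap to a search which remembers what it has seen.

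Two questions remain open. For generation by distance, the exponent in Section 5.2 exceeds the lower bound by a factor of order $\sqrt{\log N}$. This factor is $O(\sqrt{\log\log L})$ when $N$ is polylogarithmic in $L$, and we do not know whether it is necessary. We have also not determined the constant in Theorem 2.1 or its dependence on $d$.
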